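\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\def\R{\mathbb{R}}\def\P{\mathbb{P}}\def\E{\mathbb{E}}
\def\N{\mathcal{N}}\def\cF{\mathcal{F}}\def\cE{\mathcal{E}}\def\cB{\mathcal{B}}
\def\bX{\bm{X}}\def\bG{\bm{G}}\def\bR{\bm{R}}\def\bE{\bm{E}}\def\bI{\bm{I}}
\def\bu{\bm{u}}\def\bv{\bm{v}}\def\bw{\bm{w}}\def\bx{\bm{x}}\def\by{\bm{y}}
\def\bg{\bm{g}}\def\bs{\bm{s}}\def\bq{\bm{q}}\def\br{\bm{r}}\def\bh{\bm{h}}
\def\btheta{\bm{\theta}}\def\bbeta{\bm{\eta}}\def\bxi{\bm{\xi}}\def\bzeta{\bm{\zeta}}
\def\eps{\varepsilon}
\newcommand{\weak}{\mathsf{wk}}
\newcommand{\str}{\mathsf{str}}
\newcommand{\SE}{\mathsf{SE}}
\newcommand{\ip}[2]{\langle #1,#2\rangle_d}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\spa}{span}
\DeclareMathOperator{\corr}{corr}

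\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{A Short Proof of Recovery by Randomly Initialized\\ Approximate Message Passing in Phase Retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Shen and Xu showed that approximate message passing (AMP) for noiseless phase retrieval attains its weak and strong recovery thresholds from a random start, and that between the thresholds it follows state evolution for $n^{1/3}/\operatorname{polylog}(n)$ steps. We give a short, self-contained proof of their full theorem. The approximation error reduces to one low-dimensional vector. In a norm that discounts the directions of past iterates, this vector satisfies a single one-step inequality, valid in every phase of the dynamics. The argument extends the horizon to $n^{1/2}/\operatorname{polylog}(n)$ and lowers the residual at time $t$ from $\widetilde O(t)$ to $\widetilde O(\sqrt t)$. We also prove the unimodality property of state evolution that the earlier proof took from numerical evaluation.
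\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

In noiseless phase retrieval one observes a matrix $\bX\in\R^{n\times d}$ with independent $\N(0,1/d)$ entries, together with
\begin{align*}
y_i=\eta_i^2,\quad 1\le i\le n,\qquad \bbeta=\bX\btheta^\star .
\end{align*}
The signal $\btheta^\star$ is deterministic with $\|\btheta^\star\|=\sqrt d$, and the ratio $\delta=n/d$ is fixed. We study Bayes-optimal AMP started from an independent vector $\bv^0\sim\N(0,\bI_d)$. The initial correlation with the signal is of order $n^{-1/2}$, so the algorithm must be followed for a number of steps that grows with $n$. Classical state evolution \cite{Bol14,BM11} does not reach that far.

Chen, Shen and Xu \cite{CSX26} carried out this analysis. They control the error of the Gaussian approximation through two second-order surrogates, two triangular arrays of correction coefficients, and eight coupled inequalities. This system is closed by a separate induction in each of three phases, and strong recovery uses a further first-order analysis. It is natural to ask:
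\begin{quote}
\emph{Is there one stability estimate that governs the whole trajectory?}
\end{quote}
We give such an estimate and deduce their theorem from it, with better bounds. Theorem~\ref{thm:main} is the formal version of the following statement.

\begin{theorem}[Informal]
For $\delta>\delta_\weak=1/2$ with $\delta\ne\delta_\str\approx1.13$, AMP reaches a constant correlation with $\btheta^\star$ in $O(\log n)$ steps. If $\delta<\delta_\str$, it then follows state evolution up to time $\sqrt n/\log^9n$, with error $\widetilde O(\sqrt{t/n})$. If $\delta>\delta_\str$, it reaches any fixed correlation below one in $O(\log n)$ steps.
\end{theorem}

Three observations shorten the proof.
\begin{itemize}
\item {\em There is only one error.} The algorithm applies no nonlinearity in $\R^d$. Consequently, in bases adapted to the iterates, $\bX$ is a Gaussian matrix plus a shift plus a small perturbation. The errors of both AMP sequences are then described by one coefficient vector $b^t\in\R^{t+1}$.
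\item {\em One linearization suffices, in the right norm.} The linearized update of $b^t$ need not contract the Euclidean norm. However, any excess lies along the current iterate, and the direction of each past iterate is mapped to a controlled multiple of its predecessor. We charge these directions only $1/\log n$ per unit length. In the resulting norm the update is governed by Bolthausen's constant, and no correction coefficients have to be tracked.
\item {\em The origin is not singular.} After a common factor is removed, the nonlinearity is smooth in the \emph{squared} signal strength, including at zero. Thus the same estimate applies from the first iteration to the last, and one stopping-time argument closes it.
\end{itemize}
The intermediate regime also requires a certain scalar function to have exactly one critical point. In \cite[Lemma D.1]{CSX26} this is supported numerically. We derive it from the fact that $x\mapsto\sech\sqrt x$ is a Laplace transform, so no step below relies on computation.

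\medskip
\noindent\textbf{Further related work.}
\begin{itemize}
\item {\em Gaussian couplings.} Our coupling is a form of Gaussian conditioning \cite{Bol14,BM11}. Constructive versions appear in \cite{Lu21,LW22,LW24,Ree25,CSX26}. The shift structure is the one familiar from Golub--Kahan bidiagonalization \cite{GK65}.
\item {\em Long horizons.} The stability constant goes back to \cite{Bol14}. The two Gaussian identities behind our estimate, \eqref{eq:A1} and \eqref{eq:A2}, also underlie the second-order analyses of Li and Wei \cite{LW24} and of \cite{CSX26}. Our contribution is to read them as properties of one linear map and to combine them in one norm. The norm is of a standard type: it is a $K$-functional \cite{BL76} between the Euclidean norm and an atomic norm \cite{CRPW12}.
\item {\em Random initialization.} Escape from the origin by anti-concentration over blocks of iterations is due to Li, Fan and Wei \cite{LFW23}, and was adapted to phase retrieval in \cite{CSX26}. We keep this argument, and shorten the derivation of the recursion to which it is applied.
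\end{itemize}

\noindent\textbf{Paper organization.} Section~\ref{sec:main} states the theorem. Section~\ref{sec:amp} sets up the coupling and the one-step estimate, from which Section~\ref{sec:proof} deduces the theorem. The three appendices prove the supporting statements. They use only textbook facts.

\medskip
\noindent\textbf{Notation.} Vectors in $\R^n$ and $\R^d$ are bold. On both spaces we put $\ip{\bx}{\bx'}=\bx^\top\bx'/d$ and $\|\bx\|_d=\|\bx\|/\sqrt d$. For bold vectors, ``unit'' and ``orthonormal'' refer to this inner product. Coefficient vectors are not bold, are indexed from $0$, are padded with zeros when needed, and carry the Euclidean norm and the standard basis $e_0,e_1,\dots$. Operator norms and adjoints follow these conventions, so that $\bG^*=\bG^\top/d$ for a matrix with columns in $\R^n$. Scalar functions act entrywise, and $\circ$ is the entrywise product. Constants $C,c>0$ and those in $O(\cdot)$ depend only on $\delta$ and on a level $M$ fixed in Section~\ref{sec:proof}. We always take $n$ large in terms of these. The notation $\widetilde O(\cdot)$ allows a fixed power of $\log n$.

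\section{Main result}\label{sec:main}

\subsection{AMP and state evolution}

For $\nu>0$ and $y\geq0$ let
\begin{align*}
\psi_\nu(u,y)=(1+\nu)\sqrt{y/\nu}\,\tanh\big(u\sqrt{\nu y}\big)-u,\qquad \psi_0(u,y)=(y-1)u.
\end{align*}
Primes on $\psi$ and on $h$ denote derivatives in $u$. Starting from $\bu^0=\bX\bv^0$, the algorithm is
\begin{align}\label{eq:amp}
\bw^t=h_t(\bu^t,\by),\qquad \bv^{t+1}=\bX^\top\bw^t-\hat c_t\bv^t,\qquad \bu^{t+1}=\bX\bv^{t+1}-\bw^t,
\end{align}
where
\begin{align*}
\nu_t=\Big(\frac{\|\bu^t\|^2}{n}-1\Big)\vee n^{-1/2},\qquad N_t=\|\psi_{\nu_t}(\bu^t,\by)\|_d,\qquad h_t=\frac{\psi_{\nu_t}}{N_t},\qquad \hat c_t=\ip{\bm 1}{h_t'(\bu^t,\by)}.
\end{align*}
This is exactly the algorithm of \cite{CSX26}: there $\hat\mu_t=\sqrt{\nu_t}$ and $h_t^\star=\hat\mu_t\psi_{\nu_t}$, and the factor $\hat\mu_t$ cancels on normalizing. If $N_t=0$, we let $\bw^t$ be a fixed unit vector and $\hat c_t=0$. This will not happen on the events and time ranges considered. Thus $\|\bw^t\|_d=1$ always.

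The signal strength is $\rho_t=\ip{\btheta^\star}{\bv^t}$. With $\eta,W$ independent $\N(0,1)$ variables, define
\begin{gather*}
m(\mu)=\E\big[\eta^2\tanh^2(\mu\eta|\eta|+\sqrt\mu\,W|\eta|)\big],\qquad F_\delta(\mu)=\delta(1+\mu)\big((1+\mu)m(\mu)-\mu\big),\\
\delta_\weak=\frac12,\qquad \delta_\str=\sup_{\mu>0}\frac{\delta\mu}{F_\delta(\mu)} .
\end{gather*}
For $\delta_\weak<\delta<\delta_\str$, write $\mu_\infty(\delta)$ for the least positive fixed point of $F_\delta$. Our horizon is
\begin{align*}
T=\lfloor\sqrt n/\log^9n\rfloor .
\end{align*}

\begin{theorem}\label{thm:main}
Let $n/d=\delta>1/2$ with $\delta\neq\delta_\str$. On an extension of the probability space there are independent vectors $\bs^\ell\sim\N(0,\bI_d)$ and random coefficients with $\sum_{\ell<t}\lambda_{t-1,\ell}^2=1$ such that the decomposition
\begin{align}\label{eq:decomp}
\bv^t=\rho_t\btheta^\star+\sum_{\ell=0}^{t-1}\lambda_{t-1,\ell}\bs^\ell+\Delta_{V,t},\qquad t\geq1,
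\end{align}
has the following properties.
\begin{itemize}
\item \textnormal{\textbf{Weak recovery.}} Outside an event of probability $O_\delta(n^{-10})$, some time $1\le\tau_\weak\leq C_\delta\log n$ satisfies $|\rho_{\tau_\weak}|\geq c_\delta>0$ and $\|\Delta_{V,\tau_\weak}\|\leq C_\delta\log^4n$.
\item \textnormal{\textbf{Intermediate recovery.}} Suppose $\delta<\delta_\str$. Put $\rho_{\SE,\tau_\weak}^2=\rho_{\tau_\weak}^2$ and $\rho_{\SE,t+1}^2=F_\delta(\rho_{\SE,t}^2)$. Outside the same event, for all $\tau_\weak\leq t\leq T$,
\begin{gather*}
|\rho_t^2-\rho_{\SE,t}^2|\leq C_\delta\sqrt{t/n}\,\log^6n,\qquad \|\Delta_{V,t}\|\leq C_\delta\sqrt t\,\log^4n,\\
|\rho_{\SE,t}^2-\mu_\infty(\delta)|\leq C_\delta e^{-(t-\tau_\weak)/C_\delta}.
\end{gather*}
\item \textnormal{\textbf{Strong recovery.}} Suppose $\delta>\delta_\str$ and $\eps\in(0,1)$. Outside an event of probability $O_{\delta,\eps}(n^{-10})$, some time $\tau_\eps\leq C_{\delta,\eps}\log n$ satisfies
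\begin{align*}
|\rho_{\tau_\eps}|\geq\frac2{\sqrt\eps},\qquad \|\Delta_{V,\tau_\eps}\|\leq C_{\delta,\eps}\log^4n,\qquad \corr(\bv^{\tau_\eps},\btheta^\star):=\frac{|\btheta^{\star\top}\bv^{\tau_\eps}|}{\|\btheta^\star\|\|\bv^{\tau_\eps}\|}\geq1-\eps .
\end{align*}
\end{itemize}
\end{theorem}

By the triangle inequality this contains \cite[Theorem 2.1]{CSX26}, where the horizon is $n^{1/3}/(C_\delta\log^{20}n)$, the residual is $O((t+1)\log^{12}n)$, and the state-evolution error is $O((t+1)\log^{12}n/\sqrt n)$. That paper also develops an error recursion for algorithms with a second nonlinearity acting on $\bv^t$. The theorem does not involve that extension, and we do not treat it.

\subsection{Properties of the nonlinearity}

We have $\psi_\nu(u,y)=(1+\nu)yu\,\Theta(\nu yu^2)-u$, where
\begin{align*}
\Theta(x)=\frac{\tanh\sqrt x}{\sqrt x}=\sum_{j\geq1}\frac{2}{x+\pi^2(j-1/2)^2}=1-\frac x3+O(x^2).
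\end{align*}
Every derivative of $\Theta$ is bounded on $[0,\infty)$. Hence $\psi$ is smooth in $(\nu,u)$ up to $\nu=0$, and its partial derivatives grow polynomially in $(\nu,u,y)$. For bounded $\nu$, direct differentiation gives
\begin{align}\label{eq:psi}
\psi_\nu'=(1+\nu)y\sech^2(u\sqrt{\nu y})-1,\qquad |\psi_\nu|\leq C(1+y)|u|,\qquad |\psi_\nu'|+|\psi_\nu''|+|\psi_\nu'''|\leq C(1+y)^2 .
\end{align}
State evolution is determined by the function $\Psi(\mu)=\E[\psi_\mu(\sqrt\mu\,\eta+W,\eta^2)^2]$. The next result is proved in Appendix~\ref{app:scalar}.

\begin{proposition}\label{prop:scalar}
\textnormal{(a)} The function $\Psi$ is smooth and positive on $[0,\infty)$, with $\Psi(0)=2$ and $F_\delta(\mu)=\delta\mu\Psi(\mu)$. For $\rho\in\R$ and $\mu=\rho^2$, with $\psi_\mu$ and $\psi_\mu'$ evaluated at $(\rho\eta+W,\eta^2)$,
\begin{align}\label{eq:bayes}
\E[\psi_\mu^2]=\Psi(\mu),\qquad \E[\eta\psi_\mu-\rho\psi_\mu']=\rho\Psi(\mu),\qquad \E[(\psi_\mu')^2]=\Psi(\mu)+\mu\Psi'(\mu).
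\end{align}
\textnormal{(b)} There is $\mu_\star\in(0,\infty)$ such that $\Psi'<0$ on $(0,\mu_\star)$ and $\Psi'>0$ on $(\mu_\star,\infty)$.
\end{proposition}

It follows that $\delta_\str=1/\Psi(\mu_\star)$. For $1/2<\delta<\delta_\str$, the fixed point $\mu_\infty$ is the unique root of $\delta\Psi=1$ in $(0,\mu_\star)$. Put $\rho_\star=\sqrt{\mu_\star}$ and $\rho_\infty=\sqrt{\mu_\infty}$. Define the signed state-evolution map and Bolthausen's constant by
\begin{align*}
\Phi(\rho)=\rho\sqrt{\delta\Psi(\rho^2)},\qquad \cB(\rho)=\frac{\E[(\psi_\mu')^2]}{\E[\psi_\mu^2]}=1+\frac{\rho^2\Psi'(\rho^2)}{\Psi(\rho^2)} .
\end{align*}
Then $\Phi(\rho)^2=F_\delta(\rho^2)$, and
\begin{align}\label{eq:B}
\frac{d\log\Phi(\rho)}{d\log\rho}=\cB(\rho)\geq0\quad(\rho>0),\qquad \cB(0)=1,\qquad \cB(\rho)<1\quad(0<|\rho|<\rho_\star).
\end{align}

\section{Non-asymptotic analysis of AMP}\label{sec:amp}

Fix a level $M>0$. Errors at time $t$ will be measured in units of
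\begin{align*}
\omega_t=\sqrt{(t+1)\log n/n}.
\end{align*}
Appendix~\ref{app:amp} proves the three statements of this section.

\subsection{Coupling and reduction to one error vector}

We expose $\bX$ along orthonormal vectors $\bq^{-1},\bq^0,\ldots\in\R^d$ and $\br^0,\br^1,\ldots\in\R^n$. Let $\bq^{-1}=\btheta^\star$, and let $\bq^0$ be the normalized component of $\bv^0$ orthogonal to $\btheta^\star$. Reveal $\bv^0$ and $\bbeta=\bX\bq^{-1}$. Take auxiliary independent standard Gaussian vectors $\bar\bg^j\in\R^n$ and $\bar\bs^j\in\R^d$. Write $P_j$ and $P_j'$ for the orthogonal projections onto $\spa(\br^0,\dots,\br^{j-1})$ and $\spa(\bq^{-1},\dots,\bq^j)$. For $j=0,\dots,T$, do the following.
\begin{enumerate}
\item Reveal $\bX\bq^j$, and set $\bg^j=(\bI-P_j)\bX\bq^j+P_j\bar\bg^j$.
\item Let $\br^j$ be the normalization of $(\bI-P_j)\bw^j$. If this vector vanishes, choose a unit vector in $\ker P_j$ by a fixed measurable rule.
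\item Reveal $\bX^\top\br^j$, and set $\bs^j=(\bI-P_j')\bX^\top\br^j+P_j'\bar\bs^j$. Let $\chi_j=\|(\bI-P_j')\bs^j\|_d$ and $\bq^{j+1}=(\bI-P_j')\bs^j/\chi_j$.
\end{enumerate}
Let $\cF_j$ be generated by $\bv^0$, $\bbeta$ and $(\bg^k,\bs^k)_{k<j}$. Put $\br^{-1}=0$ and $\chi_{-1}=1$.

\begin{lemma}\label{lem:coupling}
The vectors $\bv^0,\bbeta,\bg^0,\bs^0,\dots,\bg^T,\bs^T$ are independent and standard Gaussian. The iterate $\bv^j$ is $\cF_j$-measurable and lies in $\spa(\bq^{-1},\dots,\bq^j)$. Moreover,
\begin{align}\label{eq:shift}
\bX\bq^j=\bg^j+\chi_{j-1}\br^{j-1}-P_j\bg^j,\qquad \bs^j=\chi_j\bq^{j+1}+P_j'\bs^j .
\end{align}
\end{lemma}

At time $t<T$ we use the following matrices with columns $0,\dots,t+1$, and omit $t$ from the notation:
\begin{gather*}
\bG=[\bg^0,\dots,\bg^{t+1}],\qquad \bR=[0,\br^0,\dots,\br^t],\\
\bE=\bX[\bq^0,\dots,\bq^{t+1}]-\bG-\bR,\qquad \bE'=[0,\bq^1-\bs^0,\dots,\bq^{t+1}-\bs^t].
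\end{gather*}
The matrix $\bR$ is the shift mentioned in the introduction, and $\|\bR\|=1$. Define coefficient vectors $\gamma^t,a^t,b^t$, supported on $\{0,\dots,t\}$, by
\begin{align*}
\bv^t=\rho_t\btheta^\star+\sum_{j=0}^t\gamma_j^t\bq^j,\qquad a^0=e_0,\quad a^{t+1}=\bR^*\bw^t,\qquad b^t=\gamma^t-a^t .
\end{align*}
Since $\bw^t$ is a unit vector in the range of $\bR$, we have $\|a^t\|=1$ and $\bR a^{t+1}=\bw^t$, while $\bR a^0=0$. In these coordinates \eqref{eq:amp} reads exactly
\begin{align}
\bu^t&=\tilde\bu^t+\bxi^t,\qquad \tilde\bu^t:=\rho_t\bbeta+\bG\gamma^t,\qquad \bxi^t:=\bR b^t+\bE\gamma^t,\label{eq:u}\\
b^{t+1}&=\bG^*\bw^t-\hat c_t\gamma^t+\bE^*\bw^t,\label{eq:b}\\
\rho_{t+1}&=\ip{\bbeta}{\bw^t}-\hat c_t\rho_t .\label{eq:rho}
\end{align}
By \eqref{eq:shift}, $\bxi^t\in\spa(\br^0,\dots,\br^{t-1})$. With $\lambda_{t-1,\ell}=a^t_{\ell+1}$, the residual in \eqref{eq:decomp} is
\begin{align}\label{eq:Delta}
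\Delta_{V,t}=\sum_{j=0}^tb_j^t\bq^j+\bE'a^t,\qquad 1\le t\le T,
\end{align}
where $\bE'$ is taken at time $t-1$. For $t>T$ the theorem asserts no bound, and we extend \eqref{eq:decomp} using fresh Gaussian vectors and arbitrary unit coefficient vectors.

We next record the concentration estimates we need. Let $(\eta,g)$ be standard Gaussian in $\R\times\R^{t+2}$. A \emph{test function} $\phi(\eta,g)$ is a product of at most six factors of the forms
\begin{align*}
\eta,\qquad \psi_\nu'(\rho\eta+g^\top z,\eta^2),\qquad \psi_\nu''(\rho\eta+g^\top z,\eta^2),\qquad g^\top z,\qquad \psi_\nu(\rho\eta+g^\top z,\eta^2),
\end{align*}
of which at most two have one of the last two forms. Each factor has its own parameters $\|z\|\leq2$, $|\rho|\leq M$ and $0\leq\nu\leq M^2+1$. Let $G_i\in\R^{t+2}$ be the $i$th row of $\bG$.

\begin{lemma}\label{lem:event}
There is an event $\cE$ of probability $1-O(n^{-10})$ on which the following hold for all $t<T$.
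\begin{enumerate}
\item[\textnormal{(i)}] All entries of $\bbeta$ and $\bG$ are $O(\sqrt{\log n})$, and $|\rho_0|+\|b^0\|\leq C\omega_0$.
\item[\textnormal{(ii)}] $\|\bE\|+\|\bE'\|\leq C\omega_t$.
\item[\textnormal{(iii)}] $\big|\frac1n\sum_{i=1}^n\phi(\eta_i,G_i)-\E\phi(\eta,g)\big|\leq C\omega_t$ for every test function $\phi$.
\end{enumerate}
\end{lemma}

Because (iii) is uniform, it applies to parameters that depend on the data. The expectation is then over $(\eta,g)$ only.

\subsection{The one-step estimate}

For a coefficient vector $x$, define the norm
\begin{align}\label{eq:norm}
\tn{x}_t=\min_{\alpha\in\R^{t+1}}\bigg\{\Big\|x-\sum_{k=0}^t\alpha_ka^k\Big\|+\frac1{\log n}\sum_{k=0}^t|\alpha_k|\bigg\}.
\end{align}
Since the $a^k$ are unit vectors,
\begin{align}\label{eq:compare}
\frac{\|x\|}{\log n}\leq\tn{x}_{t+1}\leq\tn{x}_t\leq\|x\|,\qquad \tn{a^k}_t\leq\frac1{\log n}\quad(k\leq t).
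\end{align}
We run the algorithm until
\begin{align*}
\tau=\min\big\{t\geq0:\ t=T,\ \text{ or }\ |\rho_t|>M,\ \text{ or }\ \|b^t\|>\omega_t\log^3n\big\}.
\end{align*}
On $\cE$ we have $\tau\geq1$. Write $\beta_t=\sqrt{\cB(\rho_t)}$.

\begin{proposition}\label{prop:step}
On $\cE$, for every $t<\tau$,
\begin{align}\label{eq:se}
\|\bxi^t\|_d+|\nu_t-\rho_t^2|+|N_t^2-\delta\Psi(\rho_t^2)|+|\rho_{t+1}-\Phi(\rho_t)|\leq C\omega_t\log^5n,
\end{align}
and
\begin{align}\label{eq:step}
\tn{b^{t+1}}_{t+1}\leq \Gamma_t\tn{b^t}_t+C\omega_t,\qquad \Gamma_t:=\beta_t\max\{1,\beta_0,\dots,\beta_{t-1}\}+\frac C{\log n}.
\end{align}
\end{proposition}

The right side of \eqref{eq:se} is at most $Cn^{-1/4}\log n$ for all $t<T$.

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

Choose
\begin{align*}
(c_\delta,M)=\begin{cases}\big(\rho_\infty/2,\ (\rho_\infty+\rho_\star)/2\big),&\delta<\delta_\str,\\ \big(1\wedge\rho_\star,\ 2/\sqrt\eps\big),&\delta>\delta_\str,\end{cases}\qquad \tau_\weak=\inf\{t:|\rho_t|\geq c_\delta\}.
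\end{align*}
By Proposition~\ref{prop:scalar}, there is $c_0>0$ depending only on $\delta$ such that
\begin{align}\label{eq:growth}
|\Phi(\rho)|\geq(1+2c_0)|\rho|\qquad\text{for }|\rho|\leq c_\delta,\text{ and for all $\rho$ if }\delta>\delta_\str .
\end{align}
We first follow the scalar $\rho_t$ up to time $\tau$, through the three phases used in \cite{LFW23,CSX26}. We then apply \eqref{eq:step} to show that the size of $b^t$ is never the reason for stopping.

\subsection{Analysis of Phase I}

Let $K=\lceil\log n/\log\sqrt{2\delta}\,\rceil$ and $t_0=40K$. The signal cannot stay at the level of the noise for $t_0$ steps.

\begin{proposition}\label{prop:escape}
The event $\cE\cap\{t_0<\tau\}\cap\{\max_{t\leq t_0}|\rho_t|\leq n^{-1/2}\log^7n\}$ has probability $O(n^{-10})$.
\end{proposition}

The proof is in Appendix~\ref{app:escape}. For the rest of this section we work on $\cE$ with this event removed.

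\subsection{Analysis of Phase II}

Let $t_1=t_0+\lceil\log n/\log(1+c_0)\rceil$. We claim that
\begin{align}\label{eq:weak}
\tau_\weak\wedge\tau\leq t_1=O(\log n).
\end{align}
Suppose not. Proposition~\ref{prop:escape} gives a time $t\leq t_0$ with $|\rho_t|>n^{-1/2}\log^7n$. Up to time $t_1$ the error in \eqref{eq:se} is $O(n^{-1/2}\log^6n)$. By \eqref{eq:growth}, the signal strength therefore grows by a factor of at least $1+c_0$ at each step from $t$ to $t_1$. This gives $|\rho_{t_1}|\geq\sqrt n$, contradicting $t_1<\tau$.

\subsection{Analysis of Phase III}

\noindent\textbf{Intermediate regime.} By \eqref{eq:B}, the odd function $\Phi$ is nondecreasing. Also $\Phi(c_\delta)>c_\delta$ and $\Phi(M)<M$. As the error in \eqref{eq:se} is uniformly $o(1)$, we obtain
\begin{align}\label{eq:trap}
|\rho_\tau|\leq M,\qquad |\rho_t|\in[c_\delta,M]\quad\text{for }\tau_\weak\leq t\leq\tau .
\end{align}
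Suppose $\tau_\weak\leq\tau$. The sequence $\rho_{\SE,t}$, taken positive, also stays in $[c_\delta,M]$. On this interval $0\leq\cB\leq1-c$, so by \eqref{eq:B} the map $\Phi$ contracts logarithmic distance by a factor $1-c$. Comparing with the fixed point $\rho_\infty$ gives
\begin{align}\label{eq:conv}
|\rho_{\SE,t}^2-\mu_\infty|\leq C(1-c)^{t-\tau_\weak}.
\end{align}
Similarly, $D_t=\big|\log|\rho_t|-\log\rho_{\SE,t}\big|$ satisfies $D_{\tau_\weak}=0$ and $D_{t+1}\leq(1-c)D_t+C\omega_t\log^5n$ for $\tau_\weak\le t<\tau$. Since $\omega_t$ is increasing,
\begin{align}\label{eq:track}
|\rho_t^2-\rho_{\SE,t}^2|\leq C\omega_t\log^5n,\qquad \tau_\weak\leq t\leq\tau .
\end{align}

\noindent\textbf{Strong regime.} By \eqref{eq:se} and \eqref{eq:growth}, $|\rho_{t+1}|\geq(1+c_0)|\rho_t|$ for $\tau_\weak\leq t<\tau$. Since $|\rho_t|\leq M$ before $\tau$, there are at most $C$ such times. With \eqref{eq:weak} this gives $\tau\leq t_1+C<T$.

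\subsection{Completing the proof}

Consider the multipliers $\Gamma_t$ for $t<\tau$. There are $O(\log n)$ such times with $t<\tau_\weak$, by \eqref{eq:weak}. At these times $\beta_0,\dots,\beta_t\leq1$ by \eqref{eq:B}, so $\Gamma_t\leq1+C/\log n$. Any product of these multipliers is therefore at most $C$. For $t\geq\tau_\weak$ there are two cases.
\begin{itemize}
\item In the intermediate regime, \eqref{eq:trap} and $M<\rho_\star$ give $\Gamma_t\leq1-c$.
\item In the strong regime, there are at most $C$ such times, and $\Gamma_t\leq C$ at each of them.
\end{itemize}
In both cases, iterating \eqref{eq:step} from $\|b^0\|\leq C\omega_0$ and using \eqref{eq:compare} yields
\begin{align*}
\|b^\tau\|\leq\log n\cdot C\omega_\tau\sum_{k=0}^{\tau}\prod_{t=k}^{\tau-1}\Gamma_t\leq C\omega_\tau\log^2n<\omega_\tau\log^3n .
\end{align*}
Hence $\tau=T$ or $|\rho_\tau|>M$. Moreover, \eqref{eq:Delta} and Lemma~\ref{lem:event}(ii) give
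\begin{align}\label{eq:final}
\|\Delta_{V,t}\|\leq\sqrt d\,\big(\|b^t\|+C\omega_t\big)\leq C\sqrt t\,\log^{7/2}n,\qquad 1\leq t\leq\tau .
\end{align}

If $\delta<\delta_\str$, then \eqref{eq:trap} forces $\tau=T$, and \eqref{eq:weak} gives $\tau_\weak\leq t_1$. The claims on intermediate recovery follow from \eqref{eq:conv}, \eqref{eq:track} and \eqref{eq:final}.

If $\delta>\delta_\str$, then $\tau\leq t_1+C<T$, so $|\rho_\tau|>2/\sqrt\eps$. Take $\tau_\eps=\tau$. The residual is bounded by \eqref{eq:final}, and $\|\gamma^\tau\|\leq2$ gives
\begin{align*}
\corr(\bv^\tau,\btheta^\star)=\frac{|\rho_\tau|}{\sqrt{\rho_\tau^2+\|\gamma^\tau\|^2}}\geq\frac1{\sqrt{1+\eps}}\geq1-\eps .
\end{align*}

In both regimes $1\leq\tau_\weak\leq\tau\wedge t_1$, so \eqref{eq:final} proves weak recovery. When $\delta>\delta_\str$ we use $\eps=1/2$ for this claim, so that its constants depend on $\delta$ alone. \qed

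\appendix

\section{Proofs for Section \ref{sec:amp}}\label{app:amp}

\subsection{Proof of Lemma \ref{lem:coupling}}

By construction $\bX^\top\br^k\in\spa(\bq^{-1},\dots,\bq^{k+1})$ and $\bw^j\in\spa(\br^0,\dots,\br^j)$. Induction in \eqref{eq:amp} shows that $\bv^j$ lies in $\spa(\bq^{-1},\dots,\bq^j)$ and is known before round $j$. Then $\bu^j$ and $\bw^j$ are known after the first step of that round. So each direction is chosen using only what has already been revealed.

At any stage, let $\Pi$ and $\Pi'$ project onto the orthogonal complements of those $\br$'s and $\bq$'s whose images have been revealed. We claim that, given the history, $\bX-\Pi\bX\Pi'$ is known and $\Pi\bX\Pi'$ is distributed as $\Pi\tilde\bX\Pi'$, for an independent copy $\tilde\bX$ of $\bX$. This holds at the start. For a known unit vector $\bq$ in the range of $\Pi'$, the new information in $\bX\bq$ is $\Pi\bX\bq$. This is standard Gaussian on the range of $\Pi$, and is independent of the restriction of $\Pi\bX\Pi'$ to $\bq^\perp$. So the claim persists. The same argument applied to the transpose handles $\bX^\top\br$.

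The auxiliary vectors supply the missing coordinates. Thus each $\bg^j$ and $\bs^j$ is standard Gaussian given everything before it, and determines the new information revealed at its step. This proves the independence and measurability assertions.

Finally, $\ip{\br^k}{\bX\bq^j}=\ip{\bX^\top\br^k}{\bq^j}$ equals $0$ for $k<j-1$ and $\chi_{j-1}$ for $k=j-1\ge0$. Hence $P_j\bX\bq^j=\chi_{j-1}\br^{j-1}$, which gives the first identity in \eqref{eq:shift}. The second is the definition of $\bq^{j+1}$. \qed

\subsection{Proof of Lemma \ref{lem:event}}

It suffices to obtain failure probability $O(n^{-11})$ for each $t$. Part (i) follows from Gaussian and chi-square tail bounds, since $\rho_0\sim\N(0,1/d)$, $b^0=(\gamma_0^0-1)e_0$, and $d(\gamma^0_0)^2$ is chi-square with $d-1$ degrees of freedom.

For (ii), note that $d\chi_j^2$ is chi-square with $d-j-2$ degrees of freedom. So $|\chi_j-1|\leq C\omega_t$ for $j\leq t$. The variables $\sqrt d\,\ip{\br^k}{\bg^j}$, $0\le k<j$, are independent and $\N(0,1)$, because $\br^0,\dots,\br^{j-1}$ are determined before $\bg^j$ is drawn. The same holds for the variables $\sqrt d\,\ip{\bq^k}{\bs^j}$, $-1\le k\leq j$. A matrix with at most $t+3$ rows and columns, whose entries are independent and either zero or $\N(0,1)$, has norm at most $C(\sqrt{t+3}+x)$ with probability at least $1-2e^{-x^2}$ \cite[Theorem 4.4.5]{Ver18}. Take $x=4\sqrt{\log n}$, and use \eqref{eq:shift} to express $\bE$ and $\bE'$ in the bases $(\br^k)$ and $(\bq^k)$. This proves (ii).

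For (iii), let $\ell=8\sqrt{\log n}$ and $Z=\phi(\eta,g)\bm 1\{|\eta|\leq\ell\}$. By \eqref{eq:psi},
\begin{align*}
|\phi|\leq C(1+|\eta|)^p\big(1+(g^\top z)^2+(g^\top z')^2\big)
\end{align*}
for an absolute constant $p$ and two vectors $z,z'$ of norm at most $2$. Hence $|\E Z-\E\phi|\leq C/n$ by Cauchy--Schwarz. Since $\eta$ and $g$ are independent, we also have $\E|Z|^k\leq Ck!\,(C\ell^p)^{k-2}$ for all integers $k\geq2$. Under this moment condition, Bernstein's inequality \cite[Theorem 2.10]{BLM13} says that the mean of $n$ independent copies of $Z$ is within $C\sqrt{x/n}+C\ell^px/n$ of $\E Z$ with probability at least $1-2e^{-x}$.

There are finitely many types of test function, each with a bounded convex parameter set of dimension $O(t+1)$. With probability $1-O(n^{-11})$ all entries of $\bbeta$ and $\bG$ are at most $\ell$ in absolute value. Then the truncation has no effect on the sample. Moreover, by the polynomial growth of the derivatives of $\psi$, the empirical and population means are both $n^{C}$-Lipschitz in the parameters. A net of mesh $n^{-C-1}$ has $\exp(O((t+1)\log n))$ points. A union bound with $x=C'(t+1)\log n$ and $C'$ large gives the uniform error $C\omega_t+C\ell^p\omega_t^2+C/n=O(\omega_t)$. \qed

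\subsection{Proof of Proposition \ref{prop:step}}

The argument is deterministic on $\cE$. Fix $t<\tau$, and put $\omega=\omega_t$ and $\bar\omega=\omega\log^5n\leq n^{-1/4}\log n$. The definition of $\tau$ and Lemma~\ref{lem:event}(ii) give, for all $k\leq t$,
\begin{align}\label{eq:apriori}
|\rho_k|\leq M,\qquad \|\gamma^k-a^k\|+\|\bxi^k\|_d\leq C\omega\log^3n .
\end{align}
In particular $\|\gamma^k\|=1+O(\bar\omega)$.

\medskip
\noindent\textbf{Step 1: scalar estimates.} Let $k\leq t$. By \eqref{eq:apriori} and Lemma~\ref{lem:event}(iii), $\|\bu^k\|^2/n=\rho_k^2+1+O(\bar\omega)$. Since $n^{-1/2}\leq\bar\omega$, we get $\nu_k=\rho_k^2+O(\bar\omega)\leq M^2+1$. By \eqref{eq:psi} and Lemma~\ref{lem:event}(i), the first three derivatives of $\psi_{\nu_k}(\cdot,y_i)$ are then $O(\log^2n)$, uniformly on $\R$. Consider
\begin{align*}
\|\psi_{\nu_k}(\bu^k,\by)\|_d^2,\qquad \ip{\bbeta}{\psi_{\nu_k}(\bu^k,\by)},\qquad \ip{\bm 1}{\psi_{\nu_k}'(\bu^k,\by)} .
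\end{align*}
With $\tilde\bu^k$ in place of $\bu^k$, each of these equals $\delta$ times a Gaussian expectation, up to $O(\omega)$. Returning to $\bu^k$ costs $O(\|\bxi^k\|_d\log^2n)=O(\bar\omega)$. The expectations are Lipschitz in $(\nu_k,\|\gamma^k\|)$, so replacing this pair by $(\rho_k^2,1)$ costs another $O(\bar\omega)$. Now \eqref{eq:bayes} and \eqref{eq:rho} give
\begin{align*}
N_k^2=\delta\Psi(\rho_k^2)+O(\bar\omega)\geq c,\qquad N_k\rho_{k+1}=\delta\rho_k\Psi(\rho_k^2)+O(\bar\omega).
\end{align*}
This proves \eqref{eq:se}. Write $H_k,H_k',H_k''$ for $h_k,h_k',h_k''$ evaluated at $(\rho_k\eta+g^\top\gamma^k,\eta^2)$. The same replacement of parameters gives
\begin{align}\label{eq:H}
\delta\,\E[(H_k')^2]=\beta_k^2+O(\bar\omega).
\end{align}

\noindent\textbf{Step 2: linearization.} Let $\bh,\bh',\bh''$ denote $h_t,h_t',h_t''$ evaluated at $(\tilde\bu^t,\by)$. Define $L:\R^n\to\R^{t+2}$ by
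\begin{align*}
L\bx=\bG^*(\bh'\circ\bx)-\ip{\bh''}{\bx}\gamma^t,\qquad\text{so that}\qquad L^*z=\bh'\circ\bG z-(z^\top\gamma^t)\bh'' .
\end{align*}
Lemma~\ref{lem:event}(iii) bounds both terms of $L^*z$ for unit $z$, so $\|L\|\leq C$. Expand $\bw^t$ and $\hat c_t$ to first order around $\tilde\bu^t$. The remainders in coordinate $i$ are $O((\xi_i^t)^2\log^2n)$, and $\bG^*\bx=d^{-1}\sum_ix_iG_i$. Their total contribution to \eqref{eq:b} therefore has norm at most
\begin{align*}
C\big(1+\max_i\|G_i\|\big)\|\bxi^t\|_d^2\log^2n\leq C\sqrt{(t+1)\log n}\;\omega^2\log^8n=C\omega\,\frac{(t+1)\log^9n}{\sqrt n}\leq C\omega .
\end{align*}
This is the step that determines the horizon $T$. We obtain
\begin{align*}
b^{t+1}=\big[\bG^*\bh-\ip{\bm 1}{\bh'}\gamma^t\big]+L\bxi^t+O(\omega).
\end{align*}
The inner product of the bracket with any unit vector $z$ is $\delta\,\E[(g^\top z)H_t-(z^\top\gamma^t)H_t']+O(\omega)$. The expectation vanishes by Gaussian integration by parts. Substituting $\bxi^t=\bR b^t+\bE\gamma^t$, we conclude that
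\begin{align}\label{eq:linear}
b^{t+1}=Ab^t+O(\omega),\qquad A:=L\bR,\qquad \|A\|\leq C .
\end{align}

\noindent\textbf{Step 3: two properties of $A$.} If $z$ is a unit vector orthogonal to $\gamma^t$, then $g^\top z$ is independent of $H_t'$. Thus
\begin{align*}
\|L^*z\|_d^2=\delta\,\E[(g^\top z)^2(H_t')^2]+O(\omega)=\beta_t^2+O(\bar\omega).
\end{align*}
With $P^\perp$ the projection orthogonal to $\gamma^t$, duality gives
\begin{align}\label{eq:A1}
\|P^\perp A\|\leq\beta_t+C\sqrt{\bar\omega}.
\end{align}
Next let $k<t$. Since $\bR a^{k+1}=\bw^k$ and $\|\bw^k-h_k(\tilde\bu^k,\by)\|_d=O(\bar\omega)$, every unit vector $z$ satisfies
\begin{align*}
z^\top Aa^{k+1}=\delta\,\E\big[(g^\top z)H_t'H_k-(z^\top\gamma^t)H_t''H_k\big]+O(\bar\omega)=\delta\,\E[H_t'H_k']\;z^\top\gamma^k+O(\bar\omega),
\end{align*}
again by integration by parts. Put $\kappa_k=\delta\,\E[H_t'H_k']$. By \eqref{eq:apriori}, \eqref{eq:H} and Cauchy--Schwarz,
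\begin{align}\label{eq:A2}
Aa^0=0,\qquad Aa^{k+1}=\kappa_ka^k+O(\bar\omega),\qquad |\kappa_k|\leq\beta_t\beta_k+C\sqrt{\bar\omega}.
\end{align}

\noindent\textbf{Step 4: the norm estimate.} By \eqref{eq:compare} and \eqref{eq:apriori}, $\tn{\gamma^t}_t\leq2/\log n$. Split $Ax$ into $P^\perp Ax$ and a multiple of $\gamma^t$. The coefficient of that multiple is $O(\|x\|)$, so \eqref{eq:A1} gives
\begin{align*}
\tn{Ax}_t\leq\Big(\beta_t+C\sqrt{\bar\omega}+\frac C{\log n}\Big)\|x\|\leq\Gamma_t\|x\|\qquad\text{for every }x,
\end{align*}
once the constant in $\Gamma_t$ is large enough. Since $\bar\omega\leq1/\log^2n$, \eqref{eq:A2} similarly gives $\tn{Aa^k}_t\leq\Gamma_t/\log n$ for $0\leq k\leq t$. Now write $b^t=x+\sum_k\alpha_ka^k$ with $\alpha$ attaining the minimum in \eqref{eq:norm}. Then
\begin{align*}
\tn{Ab^t}_t\leq\Gamma_t\Big(\|x\|+\frac1{\log n}\sum_k|\alpha_k|\Big)=\Gamma_t\tn{b^t}_t .
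\end{align*}
Together with \eqref{eq:linear} and \eqref{eq:compare}, this proves \eqref{eq:step}. \qed

\section{Proof for Phase I}\label{app:escape}

We prove Proposition~\ref{prop:escape}. Write $\approx$ for equality up to $\widetilde O(n^{-1/2})$, uniformly in all time indices up to $t_0$. Bold vectors are compared in $\|\cdot\|_d$. As $t_0=O(\log n)$, such errors may be summed over the time indices.

Let $\bzeta=(\by-1)\circ\bbeta$ and $p(u,y)=yu-y^2u^3/3$. Given $\by$ and $\bg^t$, the signs of the $\eta_i$ are independent and uniform. Hoeffding's inequality for these signs and Lemma~\ref{lem:event}(i) show that on $\cE$, outside an event of probability $O(n^{-10})$,
\begin{align}\label{eq:signs}
\ip{\bzeta}{\bg^t}\approx0,\qquad \ip{\bzeta}{(\by-1)\circ\bg^t}\approx0,\qquad \ip{\bbeta}{p(\bg^t,\by)}\approx0\qquad(t\leq t_0).
\end{align}
Lemma~\ref{lem:event}(iii) also gives $\ip{\bzeta}{\bbeta}\approx2\delta$, $\|\bzeta\|_d^2\approx10\delta$ and $\ip{\bm 1}{\by-1}\approx0$. Let $\mathcal S$ be the event in the proposition intersected with \eqref{eq:signs}. It suffices to bound $\P(\mathcal S)$. Steps 1 and 2 take place on $\mathcal S$.

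\medskip
\noindent\textbf{Step 1: each iterate is nearly a fresh Gaussian vector.} For $t\le t_0$, \eqref{eq:se} and $t_0<\tau$ give
\begin{align*}
\rho_t\approx0,\qquad \nu_t\approx0,\qquad N_t\approx\sqrt{2\delta},\qquad \gamma^t\approx a^t,\qquad \bxi^t\approx0,\qquad \bu^t\approx\bG\gamma^t .
\end{align*}
A bold vector that is $\approx0$ has entries $\widetilde O(1)$. So does $\bG\gamma^t$, and hence so does $\bu^t$. The expansion of $\Theta$ and \eqref{eq:psi} give, entrywise,
\begin{align}\label{eq:taylor}
N_t\bw^t=(\by-1)\circ\bu^t+\nu_t\,p(\bu^t,\by)+\widetilde O(n^{-1}),\qquad \psi_{\nu_t}'(\bu^t,\by)=\by-1+\widetilde O(n^{-1/2}).
\end{align}
Thus $\hat c_t\approx0$ and $\bw^t\approx(\by-1)\circ\bG a^t/\sqrt{2\delta}$. Since $\E(\eta^2-1)^2=2$, Lemma~\ref{lem:event}(iii) yields
\begin{align*}
(a^{k+1})^\top a^{t+1}=\ip{\bw^k}{\bw^t}\approx(a^k)^\top a^t .
\end{align*}
For $k<t\leq t_0$, iterating gives $(a^k)^\top a^t\approx e_0^\top a^{t-k}$. This is zero, because column $0$ of $\bR$ vanishes.

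The square matrix $\Lambda=[a^0,\dots,a^{t_0}]$ therefore satisfies $\Lambda^\top\Lambda\approx I$, and so $\Lambda^\top\approx\Lambda^{-1}$. Both $\Lambda$ and $\Lambda^{-1}$ are upper triangular, so the off-diagonal entries of $\Lambda$ are $\approx0$. Its columns are unit vectors, and its diagonal entries $a^0_0=1$ and $a^{k+1}_{k+1}=\ip{\br^k}{\bw^k}$ are nonnegative. Hence $a^t\approx e_t$. For $t,k<t_0$ we conclude that
\begin{align}\label{eq:fresh}
\gamma^t\approx e_t,\qquad \bu^t\approx\bg^t,\qquad \br^k=\bR e_{k+1}\approx\bw^k\approx\frac{(\by-1)\circ\bg^k}{\sqrt{2\delta}} .
\end{align}

\noindent\textbf{Step 2: a linear recursion for the signal.} Let $t<t_0$. By \eqref{eq:u}, \eqref{eq:taylor} and $\bxi^t\in\spa(\br^0,\dots,\br^{t-1})$,
\begin{align*}
N_t\ip{\bbeta}{\bw^t}={}&\rho_t\ip{\bzeta}{\bbeta}+\ip{\bzeta}{\bg^t}+\widetilde O(n^{-1})\\
&+\sum_{k\leq t}(\gamma^t-e_t)_k\ip{\bzeta}{\bg^k}+\sum_{k<t}\ip{\bxi^t}{\br^k}\ip{\bzeta}{\br^k}+\nu_t\ip{\bbeta}{p(\bu^t,\by)} .
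\end{align*}
We have $p(\bu^t,\by)\approx p(\bg^t,\by)$, because $\bu^t\approx\bg^t$ and all entries involved are $\widetilde O(1)$. By \eqref{eq:signs} and \eqref{eq:fresh}, each term on the second line is then a product of two factors that are $\approx0$. The same is true of $\hat c_t\rho_t$. So \eqref{eq:rho} becomes
\begin{align}\label{eq:ar}
\rho_{t+1}=\sqrt{2\delta}\,\rho_t+\varphi_t+\widetilde O(n^{-1}),\qquad \varphi_t:=\ip{\bzeta}{\bg^t}/\sqrt{2\delta}.
\end{align}

\noindent\textbf{Step 3: anti-concentration.} This step follows \cite{LFW23,CSX26}. Iterate \eqref{eq:ar} from time $iK$ to time $(i+1)K$, and divide by $(2\delta)^{K/2}\geq n$. Since $|\rho_{(i+1)K}|\leq1$ on $\mathcal S$, we find that $\mathcal S$ is contained in each of the events
\begin{align*}
\mathcal S_i=\bigg\{\|\bzeta\|_d\geq1,\quad\Big|\rho_{iK}+\sum_{j=0}^{K-1}(2\delta)^{-(j+1)/2}\varphi_{iK+j}\Big|\leq n^{-3/4}\bigg\},\qquad 0\leq i<40 .
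\end{align*}
By Lemma~\ref{lem:coupling}, $\bzeta$, $\rho_{iK}$ and $\mathcal S_0,\dots,\mathcal S_{i-1}$ are $\cF_{iK}$-measurable. Given $\cF_{iK}$, the sum over $j$ is Gaussian with variance at least $c\|\bzeta\|_d^2/n$. Bounding its density gives $\P(\mathcal S_i\mid\cF_{iK})\leq Cn^{-1/4}$. Therefore $\P(\mathcal S)\leq(Cn^{-1/4})^{40}=O(n^{-10})$. \qed

\section{Proofs for state evolution}\label{app:scalar}

\subsection{Proof of Proposition \ref{prop:scalar}(a)}

These Bayes identities also appear in \cite{CSX26}, and the formula for $m'$ below is a case of a result in \cite{GWSV11}. We include the calculation.

At $\rho=0$ we have $\psi_0=(\eta^2-1)W$, and the three expectations in \eqref{eq:bayes} are $2$, $0$ and $2$. Let $\rho\neq0$ and $U=\rho\eta+W$. The conditional mean and variance of $\eta$ given $(U,\eta^2)$ are
\begin{align*}
\hat\eta=|\eta|\tanh(\rho U|\eta|),\qquad V=\eta^2\sech^2(\mu\eta^2+\rho\eta W).
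\end{align*}
In these terms,
\begin{align*}
\rho\psi_\mu=(1+\mu)\hat\eta-\rho U,\qquad \psi_\mu'=(1+\mu)V-1,\qquad m(\mu)=\E\hat\eta^2=1-\E V .
\end{align*}
Using $\E[\hat\eta U]=\rho$ and $\E U^2=1+\mu$, we get $\mu\E\psi_\mu^2=(1+\mu)^2m(\mu)-\mu(1+\mu)=F_\delta(\mu)/\delta$. This gives the first identity in \eqref{eq:bayes} and $F_\delta=\delta\mu\Psi$. For the second, integrate by parts in $W$ and then condition on $(U,\eta^2)$:
\begin{align*}
\E[\eta\psi_\mu-\rho\psi_\mu']=\E[(\eta-\rho W)\psi_\mu]=\E\big[((1+\mu)\eta-\rho U)\psi_\mu\big]=\rho\,\E\psi_\mu^2 .
\end{align*}
For the third, shifting the Gaussian mean and symmetrizing gives, for $s\geq0$ and $j\geq1$,
\begin{align}\label{eq:tilt}
\E\sech^{j}(s+\sqrt sW)=e^{-s/2}\,\E\sech^{j-1}(\sqrt sW).
\end{align}
By the heat equation and $\sech''=\sech-2\sech^3$, the $s$-derivative of the right side for $j=2$ is the negative of the right side for $j=4$. Taking $s=\mu\eta^2$ shows that $m'(\mu)=\E V^2$. Since $\mu\Psi=(1+\mu)-(1+\mu)^2\E V$, we obtain
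\begin{align*}
(\mu\Psi)'=1-2(1+\mu)\E V+(1+\mu)^2\E V^2=\E[(\psi_\mu')^2].
\end{align*}

Finally, put $q=\mu/(1+\mu)$. Apply \eqref{eq:tilt} with $j=2$, and absorb the factor $e^{-\mu\eta^2/2}$ into the density of $\eta$. This gives $\E V=(1+\mu)^{-3/2}J(q)$ with $J(q)=\E[\eta^2\sech(\sqrt q\,\eta W)]$. Hence
\begin{align}\label{eq:k}
\Psi(\mu)=\frac{1-k(q)}q,\qquad k(q):=\sqrt{1-q}\,J(q).
\end{align}
The function $J$ is smooth on $[0,1]$ by \eqref{eq:laplace} below, and $0<J\leq J(0)=1$. Since $\Psi$ is continuous at $0$ by dominated convergence, \eqref{eq:k} shows that it is smooth and positive on $[0,\infty)$. \qed

\subsection{Proof of Proposition \ref{prop:scalar}(b)}

Let $S=\sum_{j\geq1}S_j/(\pi^2(j-1/2)^2)$, where the $S_j$ are independent standard exponential variables. Then $\E S=1/2$, and all moments of $S$ are finite. The product formula for $\cosh$ gives the classical identity $\sech x=\E e^{-x^2S}$; see \cite{BPY01}. With $S$ independent of $(\eta,W)$,
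\begin{align}\label{eq:laplace}
J(q)=\E\big[\eta^2e^{-q\eta^2W^2S}\big],\qquad -J'(0)=3/2 .
\end{align}
Both $J$ and $-J'$ are Laplace transforms of positive measures, so they are log-convex by Cauchy--Schwarz. Therefore $-J'/J$ and $J''/(-J')$ are positive and nonincreasing, and so is their product $J''/J$. Consequently
\begin{align*}
(1-q)^2\frac{k''(q)}{k(q)}=(1-q)^2\frac{J''(q)}{J(q)}+(1-q)\frac{-J'(q)}{J(q)}-\frac14
\end{align*}
is strictly decreasing. It is positive at $q=0$ and tends to $-1/4$ as $q\uparrow1$. So $k''$ changes sign exactly once on $(0,1)$, from positive to negative.

By \eqref{eq:k}, $\Psi'(\mu)$ has the sign of $D(q)=k(q)-1-qk'(q)$. We have $D(0)=0$ and $D'=-qk''$, so $D$ first decreases strictly and then increases strictly. Since $J(1)>0$, we have $k'(q)\to-\infty$ and $D(q)\to+\infty$ as $q\uparrow1$. Thus $D$ has exactly one zero $q_\star\in(0,1)$, and is negative before it and positive after it. Take $\mu_\star=q_\star/(1-q_\star)$. \qed

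\end{document}
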